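# Equilibrium controls with a vanishing adjustment cost

Claude

*Autonomous unpublished manuscript*

**Abstract:** We add a small cost on the rate of change of the control to a deterministic control problem with time inconsistency, and let this cost tend to zero. For smooth unconstrained problems under a Legendre type condition, bounded sequences of open-loop equilibria accumulate only at controls that are stationary under permanent shifts, and every nondegenerate control of this kind is a limit. For the system $\dot Y=u$ with a Lagrangian uniformly convex in $u$ and a discount function $k$, these controls are the equilibria for another discount function $k_1$, defined by $k*k_1=\tau k$. It equals $k$ only for exponential discounting, and it is nonnegative exactly when $e^{-\tau}k(\tau)$ is proportional to an infinitely divisible density. In a scalar linear quadratic problem, a cost on the first or second derivative gives convergence for every completely monotone $k$, and this fails for every higher derivative. In contrast, for linear quadratic problems with monotone weights and a cost on the first derivative, the linear closed-loop equilibria converge to the unperturbed one.

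**Keywords:** time inconsistency; open-loop; equilibrium control; adjustment cost; singular perturbation; infinite divisibility

## 1. Introduction

In classical optimal control it usually matters little whether a quantity is called a control or a state. If the control $u$ is made a state and $\dot u$ is charged a small cost, the original problem is recovered as the cost tends to zero. This justifies models in which consumption, trading speed or force can be changed at will. When preferences change with time, optimal controls are replaced by equilibrium controls, and the justification has to be examined again.

The equilibrium approach goes back to Strotz [1]. Closed-loop equilibria in continuous time were developed by Ekeland and Lazrak [2] and Björk et al. [3]. For linear quadratic (LQ) problems with monotone weights, the corresponding Riccati equation was solved by Yong [4], Cai et al. [5], and Ma and Wang [6]. Hu et al. [7] introduced open-loop equilibria. The solution depends on which deviations are allowed; see He and Zhou [8] and the mixed equilibria of Ni et al. [9].

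Ji [10] characterized the open-loop equilibria of general deterministic problems by a two-point boundary value problem, and derived a nonsymmetric Riccati equation in the LQ case. In his LQ conditions the control weight $M(t,s)$ appears only through $M(t,t)$, so the way an agent discounts future effort plays no role. His deterministic model also keeps its form when the control is made a state. This suggests the following question: *does the equilibrium survive an arbitrarily small cost of adjusting the control, and if not, what replaces it?*

The closest earlier work that we know concerns games between different players. Order reduction can fail for closed-loop Nash equilibria of singularly perturbed games [11, 12]. In the duopoly of Fershtman and Kamien [13], the open-loop equilibrium tends to the frictionless one as price stickiness disappears, and the feedback equilibrium does not. We know of no corresponding result for time-inconsistent control.

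In this paper we find the opposite behaviour: the open-loop equilibrium is the fragile one. Under a Legendre type condition, Theorem 3.3 identifies its limits for smooth nonlinear problems without control constraints. For discounted problems with $\dot Y=u$, Theorems 3.4 and 3.5 show that the vanishing cost replaces the discount function by a new one, which is read off from the Lévy–Khintchine formula. Theorems 4.1 and 4.2 treat costs on higher derivatives in LQ problems and find a sharp threshold at order two. Theorem 4.3 shows that linear closed-loop equilibria of LQ problems with monotone weights are not affected by a vanishing first-order cost. The boundary layer estimates use classical ideas [14], and the facts on infinite divisibility are quoted from [15–17].

Section 2 sets up the problem. Section 3 contains the results for nonlinear problems, and Section 4 those for LQ problems.

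## 2. Problem setting

Fix $T>0$ and $y_0\in R^n$. For $u\in L^\infty([0,T];R^m)$, consider
$$\dot Y(s)=h(s,Y(s),u(s)),\qquad Y(0)=y_0. \tag{2.1}$$
The agent at time $t$ and state $x$ has the cost functional
$$K(t,x;u)=\int_t^T\phi(t,x;s,Y(s),u(s))\,ds+\psi(t,x;Y(T)), \tag{2.2}$$
where the state is restarted from $Y(t)=x$. We call this **Problem (TIP)**.

**Definition 2.1.** [7, 10] A control $u$ with trajectory $Y$ is an (open-loop) equilibrium if
$$\liminf_{\varepsilon\searrow0}\frac{K(t,Y(t);u^{\varepsilon,t,v})-K(t,Y(t);u)}{\varepsilon}\ge0,\qquad\forall (t,v)\in[0,T)\times R^m,$$
where $u^{\varepsilon,t,v}$ equals $v$ on $(t,t+\varepsilon]$ and $u$ elsewhere.

Let $j\ge1$ be an integer and $0<\delta\le1$. Fix initial values $u(0)=u_0,\dot u(0),\dots,u^{(j-1)}(0)$ independent of $\delta$.

**Problem (TIP)$_{\delta,j}$.** The state is $(Y,u,\dots,u^{(j-1)})$, the control is $w=u^{(j)}$, and the cost functional is
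$$K(t,x;u)+\frac{\delta^2}{2}\int_t^Tr(t,s)|w(s)|^2ds.$$

This problem is again of the form (TIP). We call $u$ an equilibrium of it if $w$ satisfies Definition 2.1. The following assumption is in force throughout.

[H] The maps $h,\phi,\psi,r$ are $C^\infty$, with $r>0$ and $r(t,t)=1$. For $v$ in any bounded set, $|h(s,y,v)|\le C(1+|y|)$.

Put $H(t,x;s,y,v,p)=\langle p,h(s,y,v)\rangle+\phi(t,x;s,y,v)$. Given $u$ and the solution $Y$ of (2.1), treat $(t,x)$ as parameters and define $p$ by
$$\partial_sp(t,x;s)=-H_y(t,x;s,Y(s),u(s),p(t,x;s)),\qquad p(t,x;T)=\psi_y(t,x;Y(T)).$$
Set $G(t,x;s)=H_v(t,x;s,Y(s),u(s),p(t,x;s))$ and
$$S_j[u](t)=\int_t^T\frac{(s-t)^{j-1}}{(j-1)!}\,G(t,Y(t);s)\,ds. \tag{2.3}$$

**Definition 2.2.** A continuous control $u$ is a *step equilibrium of order $j$* if $S_j[u]\equiv0$.

The vector $S_1[u](t)$ is the gradient of $v\mapsto K(t,Y(t);u+v)$ at $v=0$. Thus at a step equilibrium of order one, no agent gains to first order from a permanent shift of the control.

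We write $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for the Lebesgue norms and $(a*b)(\tau)=\int_0^\tau a(\tau-\sigma)b(\sigma)d\sigma$. Constants $C,c>0$ do not depend on $\delta$.

## 3. Equilibrium control with a vanishing adjustment cost

Part 1) of the next proposition is the characterization in [10, Theorem 3.3]. We include a proof because the growth conditions there exclude the extended system.

**Proposition 3.1.**

1) A control $u$ is an equilibrium of (TIP) if and only if, for a.e. $t$, $u(t)$ minimizes $H(t,Y(t);t,Y(t),\cdot,p(t,Y(t);t))$.

2) A function $u$ with the prescribed initial values is an equilibrium of (TIP)$_{\delta,j}$ if and only if
$$\delta^2u^{(j)}+S_j[u]=0. \tag{3.1}$$

*Proof.* Let $\mathcal H(t,s,v)=H(t,Y(t);s,Y(s),v,p(t,Y(t);s))$. The perturbed trajectory is uniformly within $O(\varepsilon)$ of $Y$. Taylor's formula and the adjoint equation therefore give
$$K(t,Y(t);u^{\varepsilon,t,v})-K(t,Y(t);u)=\int_t^{t+\varepsilon}[\mathcal H(t,s,v)-\mathcal H(t,s,u(s))]\,ds+O(\varepsilon^2).$$
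Replacing $\mathcal H(t,s,\cdot)$ by $\mathcal H(s,s,\cdot)$ changes the integral by $o(\varepsilon)$. Sufficiency in 1) follows at every $t$. Necessity follows from Lebesgue's differentiation theorem and a countable dense set of values $v$.

In the extended problem, the adjoint variable of $u$ is $\int_s^TG(t,Y(t);\sigma)d\sigma$. That of $u^{(i)}$ is the integral over $[s,T]$ of that of $u^{(i-1)}$. So the adjoint variable of $u^{(j-1)}$ equals $S_j[u](t)$ at $s=t$, and 1) says that $w(t)$ minimizes $\langle S_j[u](t),w\rangle+\delta^2|w|^2/2$. This completes the proof.

We now take $j=1$. Define
$$f(t,v;u)=H_v(t,Y(t);t,Y(t),v,p(t,Y(t);t))-\int_t^T\big[G_t(t,Y(t);s)+G_x(t,Y(t);s)h(t,Y(t),v)\big]ds$$
and $F[u](t)=f(t,u(t);u)$. For continuous $u$ we have $\frac d{dt}S_1[u]=-F[u]$ and $S_1[u](T)=0$. Hence the step equilibria of order one are the zeros of $F$, and the equilibria of (TIP)$_{\delta,1}$ are the solutions of
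$$-\delta^2\ddot u+F[u]=0,\qquad u(0)=u_0,\quad\dot u(T)=0. \tag{3.2}$$

The variations of $Y,p,p_t,p_x$ in a direction $\eta$ solve linear differential equations. By variation of constants, they are integrals of $\eta$ against bounded kernels built from derivatives of the data along the trajectory. This gives the following properties, for $u$ and $v$ in bounded sets.

(a) The maps $f$ and $f_v$ are bounded, Lipschitz in $(t,v)$, and Lipschitz in $u$ for the norm $\|\cdot\|_1$.

(b) The map $F$ on $C([0,T];R^m)$ has the Lipschitz Fréchet derivative
$$F'[u]\eta(t)=f_v(t,u(t);u)\eta(t)+\int_0^T\mathcal K[u](t,s)\eta(s)\,ds,$$
with $\mathcal K[u]$ uniformly bounded. If $u_i\to u$ boundedly and pointwise on $(0,T]$, then $\mathcal K[u_i]\to\mathcal K[u]$ a.e.

We say that $u$ satisfies the Legendre type condition [L] with constant $c>0$ if
$$\langle f_v(t,v;u)\xi,\xi\rangle\ge c|\xi|^2\qquad\text{for all }t,v,\xi.$$
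Every control satisfies [L] if $h$ is affine in the control, $\phi_{vv}\ge cI$, and $\phi,\psi$ do not depend on $x$.

**Proposition 3.2.**

1) Let $e\in C^2$ satisfy $\dot e(T)=0$ and $\delta^2\langle\ddot e,e\rangle\ge c|e|^2-b|e|$, where $b\ge0$. Then
$$|e(t)|\le b/c+2|e(0)|e^{-\sqrt c\,t/\delta}.$$

2) Let $g(t,v)$ be locally Lipschitz, with $\langle g(t,v)-g(t,v'),v-v'\rangle\ge c|v-v'|^2$. Let $\zeta(t)$ be the zero of $g(t,\cdot)$. Then $\zeta$ is $C$-Lipschitz, the problem
$$-\delta^2\ddot z+g(t,z)=0,\qquad z(0)=u_0,\quad\dot z(T)=0$$
has a solution, and every solution satisfies
$$|z(t)-\zeta(t)|\le C(\delta+e^{-\sqrt c\,t/\delta}).$$
Here $C$ depends only on $c$, $|u_0|$, $\varrho=\|g(\cdot,0)\|_\infty/c$, and the Lipschitz constant of $g$ on $\{|v|\le\varrho\}$.

*Proof.* 1) Let
$$\beta(t)=\frac bc+|e(0)|\frac{\cosh(\sqrt c(T-t)/\delta)}{\cosh(\sqrt cT/\delta)}.$$
Suppose that $|e|-\beta$ has a positive maximum at $t_0$. Then $t_0>0$ and $e(t_0)\neq0$, and the first derivative of $|e|-\beta$ vanishes at $t_0$, even if $t_0=T$. But $\delta^2(|e|-\beta)''\ge c(|e|-\beta)>0$ there, a contradiction.

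2) Monotonicity gives $|\zeta|\le\varrho$ and $c|\zeta(t)-\zeta(t')|\le|g(t,\zeta(t'))|\le C|t-t'|$.

Let $\mathcal Tz$ be the solution $\tilde z$ of $-\delta^2\ddot{\tilde z}+c\tilde z=cz-g(t,z)$ with the given boundary conditions. The map $\mathcal T$ is continuous and compact on $C([0,T];R^m)$. If $z=\theta\mathcal Tz$ with $0\le\theta\le1$, then $\delta^2\ddot z=(1-\theta)cz+\theta g(t,z)$, so 1) gives $|z|\le\varrho+2|u_0|$. Schaefer's theorem yields a solution.

Extend $\zeta$ evenly across $0$ and $T$, and convolve it with an even mollifier of width $\delta$. The result $\zeta_\delta$ satisfies
$$|\zeta_\delta|\le\varrho,\qquad|\zeta_\delta-\zeta|\le C\delta,\qquad\delta^2|\ddot\zeta_\delta|\le C\delta,\qquad\dot\zeta_\delta(T)=0.$$
For any solution $z$, the difference $e=z-\zeta_\delta$ obeys $\delta^2\ddot e=g(t,z)-g(t,\zeta_\delta)+O(\delta)$. Applying 1) completes the proof.

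**Theorem 3.3.**

1) Let $\delta_i\to0$, and let $u_i$ be uniformly bounded equilibria of (TIP)$_{\delta_i,1}$ satisfying [L] with a common constant. Then a subsequence converges locally uniformly on $(0,T]$ to a step equilibrium of order one.

2) Let $u^*$ be a step equilibrium of order one that satisfies [L], and suppose that $F'[u^*]$ is injective. Then, for every $u_0$ and all small $\delta$, (TIP)$_{\delta,1}$ has an equilibrium $u^\delta$ with
$$|u^\delta(t)-u^*(t)|\le C(\delta+e^{-\sqrt c\,t/\delta}).$$

*Proof.* 1) Apply Proposition 3.2 to $g=f(\cdot,\cdot;u_i)$. By (a), the constants do not depend on $i$. Along a subsequence, the zeros $\zeta_i$ converge uniformly to some $u^*$. Then $u_i\to u^*$ in $L^1$ and locally uniformly on $(0,T]$. Passing to the limit in $f(t,\zeta_i(t);u_i)=0$ gives $F[u^*]=0$.

2) Apply Proposition 3.2 to $g=f(\cdot,\cdot;u^*)$, whose zero is $u^*$, and call the solution $z_\delta$. Since $\|z_\delta-u^*\|_1\le C\delta$, property (a) shows that
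$$E_\delta:=-\delta^2\ddot z_\delta+F[z_\delta]=f(\cdot,z_\delta;z_\delta)-f(\cdot,z_\delta;u^*)$$
satisfies $\|E_\delta\|_\infty\le C\delta$. It also shows that $\Lambda_\delta(t)=f_v(t,z_\delta(t);z_\delta)$ has symmetric part at least $\frac c2I$ for small $\delta$.

Let $\mathcal L_\delta\eta=-\delta^2\ddot\eta+F'[z_\delta]\eta$ on the space of $\eta\in C^2$ with $\eta(0)=\dot\eta(T)=0$. We claim that for small $\delta$,
$$\|\eta\|_\infty\le C\|\mathcal L_\delta\eta\|_\infty. \tag{3.3}$$
Otherwise there are $\delta_i\to0$ and $\eta_i$ with $\|\eta_i\|_\infty=1$ and $\|\mathcal L_{\delta_i}\eta_i\|_\infty\to0$. We may assume that $\eta_i\rightharpoonup\eta$ in $L^2$.

By (b), $\mathcal K_i=\mathcal K[z_{\delta_i}]$ tends to $\mathcal K[u^*]$ in Hilbert–Schmidt norm. Hence $\mathcal K_i\eta_i\to\mathcal K[u^*]\eta$ in $L^2$. Passing to the limit in distributions gives
$$f_v(\cdot,u^*;u^*)\eta+\mathcal K[u^*]\eta=0.$$
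The operator $\mathcal K[u^*]$ preserves continuous functions and is bounded from $L^1$ to $L^\infty$, so by density $\mathcal K[u^*]\eta$ is continuous. Thus $\eta$ is continuous, and $\eta=0$ by injectivity.

Testing $\mathcal L_{\delta_i}\eta_i$ against $\eta_i$ now yields
$$\tfrac c2\|\eta_i\|_2\le\|\mathcal L_{\delta_i}\eta_i\|_2+\|\mathcal K_i\eta_i\|_2\to0.$$
Hence $\|\mathcal K_i\eta_i\|_\infty\to0$, and Proposition 3.2, 1) gives $\|\eta_i\|_\infty\to0$. This contradiction proves (3.3).

As a map from this space to $C([0,T];R^m)$, $\mathcal L_\delta$ is a compact perturbation of an isomorphism. By (3.3) it is invertible. The function $z_\delta+\eta$ solves (3.2) exactly when
$$\eta=-\mathcal L_\delta^{-1}\big(E_\delta+F[z_\delta+\eta]-F[z_\delta]-F'[z_\delta]\eta\big).$$
By (b) and (3.3), for a suitable $C'$ and small $\delta$ the right side is a contraction of the ball $\|\eta\|_\infty\le C'\delta$. This completes the proof.

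We next identify the limits for discounted problems. A *discount function* is a smooth nonincreasing map $k:[0,\infty)\to(0,\infty)$ with $k(0)=1$. Define $k_j$ by
$$(\tau^{j-1}k)*k_j=\frac{\tau^jk}{j}. \tag{3.4}$$
Differentiating $j$ times gives an equivalent Volterra equation of the second kind. So $k_j$ exists, is unique and smooth, and satisfies $k_j(0)=1$. It may change sign.

For a smooth function $\kappa$ with $\kappa(0)=1$, let **Problem (D$_\kappa$)** be (TIP) with $m=n$ and
$$h=v,\qquad\phi=\kappa(s-t)\ell(s,y,v),\qquad\psi=\kappa(T-t)\gamma(y).$$
Here $\ell$ and $\gamma$ are smooth and $\ell_{vv}\ge cI$.

**Theorem 3.4.** The step equilibria of order $j$ of (D$_k$) are exactly the equilibria of (D$_{k_j}$). Moreover, every control satisfies [L]. Thus Theorem 3.3 holds for (D$_k$) with the equilibria of (D$_{k_1}$) as the limits.

*Proof.* Write $\ell_v(s),\ell_y(s)$ for the derivatives along $(Y,u)$, and set
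$$E(t)=\ell_v(t)+\int_t^Tk_j(\sigma-t)\ell_y(\sigma)d\sigma+k_j(T-t)\gamma_y(Y(T)).$$
By Proposition 3.1 and convexity, $u$ is an equilibrium of (D$_{k_j}$) if and only if $E=0$ a.e. Such a control has a continuous representative, because $\ell_{vv}\ge cI$.

For (D$_k$) we have
$$G(t;s)=k(s-t)\ell_v(s)+\int_s^Tk(\sigma-t)\ell_y(\sigma)d\sigma+k(T-t)\gamma_y(Y(T)).$$
Fubini's theorem and (3.4) give
$$\begin{aligned}(j-1)!\,S_j[u](t)&=\int_t^T\Big[(s-t)^{j-1}k(s-t)\ell_v(s)+\frac{(s-t)^j}{j}k(s-t)\ell_y(s)\Big]ds\\&\qquad+\frac{(T-t)^j}{j}k(T-t)\gamma_y(Y(T))\\&=\int_t^T(s-t)^{j-1}k(s-t)E(s)\,ds.\end{aligned}$$
If this vanishes identically, differentiating $j$ times gives a homogeneous Volterra equation of the second kind for $E$, so $E=0$. The converse is immediate. Finally, $f_v=\ell_{vv}$, which gives [L]. This completes the proof.

To describe $k_j$ we use three known results.

- (Steutel; see [15, Chapter III].) A probability density $d$ on $(0,\infty)$ is infinitely divisible if and only if $\tau d=d*\nu$ for a nonnegative locally finite measure $\nu$ on $[0,\infty)$. Its Lévy measure is then $\tau^{-1}\nu$ on $(0,\infty)$.
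- Scale mixtures of gamma laws of shape $1$ are infinitely divisible (Goldie and Steutel; see [15]). So are those of shape $2$ (Kristiansen [16]).
- (Bondesson [17, Chapter 5].) For $a,\alpha,\beta>0$, the density proportional to $e^{-a\tau}(1+\alpha\tau)^{-\beta}$ is a generalized gamma convolution. In particular, it is infinitely divisible, and $\tau$ times its Lévy density is completely monotone.

**Theorem 3.5.** Let $k$ be a discount function.

1) We have $k_1=k$ on $[0,T]$ if and only if $k(\tau)=e^{-\rho\tau}$ on $[0,T]$ for some $\rho\ge0$. In all cases,
$$k_1'(0)=k'(0),\qquad(\log k_1)''(0)=2(\log k)''(0).$$

2) If $k$ is log-convex, then $k_1\ge k$.

3) Let $a>0$. Then $k_j\ge0$ on $[0,\infty)$ if and only if the density proportional to $e^{-a\tau}\tau^{j-1}k(\tau)$ is infinitely divisible. Its Lévy density is then $je^{-a\tau}k_j(\tau)/\tau$. In particular, $k_1,k_2\ge0$ for completely monotone $k$.

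4) If $k(\tau)=(1+\alpha\tau)^{-\beta}$ with $\alpha,\beta>0$, then $k_1$ is completely monotone. If $\beta<1$, then $k_1(\tau)\to1-\beta$ as $\tau\to\infty$.

*Proof.* 1) Put $\rho=-k'(0)$, and define $\mu$ by $k'+\rho k=\mu*k$. After one differentiation this is a Volterra equation of the second kind. So $\mu$ is smooth and $\mu(0)=(\log k)''(0)$.

Let $\mathcal Db=b'+\rho b-\mu*b$. Then $\mathcal Dk=0$, and hence $\mathcal D(k*b)=b$. Apply $\mathcal D$ to $k*k_1=\tau k$, and use $\tau(\mu*k)=(\tau\mu)*k+\mu*(\tau k)$. We obtain
$$k_1=k+(\tau\mu)*k. \tag{3.5}$$
Thus $k_1=k$ on $[0,T]$ exactly when $\mu=0$ there, that is, when $k'=-\rho k$ there. Also $k_1-k=\mu(0)\tau^2/2+O(\tau^3)$, which gives the two identities.

2) We use the continuous form of Kaluza's argument [18]. Let $\chi=k'/k$, which is nondecreasing. Differentiating $\chi+\rho=(\mu*k)/k$ gives
$$\mu(\tau)=k(\tau)\chi'(\tau)+\int_0^\tau k(\tau-\sigma)[\chi(\tau)-\chi(\tau-\sigma)]\mu(\sigma)d\sigma.$$
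The source and the kernel are nonnegative, so $\mu\ge0$. Now apply (3.5).

3) Let $d$ be the density. Equation (3.4) reads $\tau d=d*(je^{-a\tau}k_j)$. By Titchmarsh's convolution theorem, $je^{-a\tau}k_j\,d\tau$ is the only locally finite signed measure $\nu$ with $\tau d=d*\nu$. The equivalence therefore follows from Steutel's criterion. If $k$ is completely monotone, Bernstein's theorem shows that $d$ is a scale mixture of gamma laws of shape $j$.

4) By 3) and Bondesson's theorem, $e^{-a\tau}k_1$ is completely monotone for every $a>0$. Letting $a\to0$ shows that $k_1$ is too. Denote Laplace transforms by a hat. Then $\hat k_1=-\hat k'/\hat k$, and for $\beta<1$,
$$k_1(\infty)=\lim_{\lambda\searrow0}\lambda\hat k_1(\lambda)=\lim_{\lambda\searrow0}\frac{\int_0^\infty xe^{-x}(\lambda+\alpha x)^{-\beta}dx}{\int_0^\infty e^{-x}(\lambda+\alpha x)^{-\beta}dx}=1-\beta.$$
This completes the proof.

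Thus a vanishing adjustment cost keeps the initial discount rate and doubles the initial speed at which that rate changes. A hyperbolic agent with $\beta<1$ behaves as if the arbitrarily distant future kept the weight $1-\beta$. For $k=\theta e^{-a\tau}+(1-\theta)e^{-b\tau}$, the formula $\hat k_1=-\hat k'/\hat k$ gives
$$k_1(\tau)=e^{-a\tau}+e^{-b\tau}-e^{-(\theta b+(1-\theta)a)\tau}.$$

## 4. LQ optimal control problem with a vanishing adjustment cost

Let **Problem (TILQ)** be (TIP) with $\dot Y=A(s)Y+B(s)u$ and
$$2K(t,x;u)=\int_t^T\big[\langle L(t,s)Y,Y\rangle+\langle M(t,s)u,u\rangle\big]ds+\langle N(t)Y(T),Y(T)\rangle.$$
All coefficients are smooth and the weights are symmetric, with $L,N\ge0$ and $M>0$. Write $L_0(t)=L(t,t)$ and $M_0(t)=M(t,t)$.

**Theorem 4.1.** Let $j\ge1$.

1) Suppose that for $y_0=0$ the only step equilibrium of order $j$ is zero. Then for every $y_0$ there is exactly one, $u^*$. For small $\delta$, (TILQ)$_{\delta,j}$ has a unique equilibrium $u^\delta$, and $u^\delta\to u^*$ in $L^2$.

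2) Every weak $L^2$ limit of equilibria of (TILQ)$_{\delta_i,j}$ with $\delta_i\to0$ is a step equilibrium of order $j$.

*Proof.* Here $G(t;s)=M(t,s)u(s)+B^\top(s)p(t;s)$. The derivatives of $S_j[u]$ of order less than $j$ vanish at $T$, and
$$F_j[u](t):=\Big(-\frac d{dt}\Big)^jS_j[u](t)=G(t;t)+\int_t^T(-\partial_t)^j\Big[\frac{(s-t)^{j-1}}{(j-1)!}G(t;s)\Big]ds.$$
Thus $F_j[u]=M_0u+\mathcal Ku+b$. Here $\mathcal K$ has a bounded kernel and maps $L^2$ into continuous functions, and $b$ is a continuous function depending linearly on $y_0$. The step equilibria of order $j$ are exactly the zeros of $F_j$ in $L^2$.

Let $V$ be the space of $\eta\in H^j$ with $\eta^{(i)}(0)=0$ for $i<j$. The map $\eta\mapsto\eta^{(j)}$ sends $V$ onto $L^2$. Integrating by parts, we see that (3.1) is equivalent to
$$\delta^2\langle u^{(j)},\eta^{(j)}\rangle_{L^2}+\langle F_j[u],\eta\rangle_{L^2}=0,\qquad\forall\eta\in V. \tag{4.1}$$
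Taking $\eta\in C_c^\infty(0,T)$ and moving all derivatives onto $\eta$ proves 2).

For $\xi\in L^2$, let $J_\delta\xi$ be the minimizer over $z\in V$ of
$$\delta^2\|z^{(j)}\|_2^2+\|M_0^{1/2}(z-M_0^{-1}\xi)\|_2^2.$$
The linear operators $J_\delta$ are uniformly bounded on $L^2$. Since $V$ is dense in $L^2$, the minimum tends to zero with $\delta$, so $J_\delta\to M_0^{-1}$ strongly. As $\mathcal K$ is compact, $J_\delta\mathcal K\to M_0^{-1}\mathcal K$ in norm.

Write $u=\vartheta+z$, where $\vartheta$ is the polynomial of degree less than $j$ with the prescribed initial values. Then (4.1) becomes
$$(I+J_\delta\mathcal K)z=-J_\delta F_j[\vartheta].$$
Under the hypothesis of 1), $I+M_0^{-1}\mathcal K$ is invertible by the Fredholm alternative. So for small $\delta$ the solution is unique, and it converges to the solution of $F_j[\vartheta+z]=0$. This completes the proof.

Now let $k$ be a discount function and $q>0$, and consider the scalar problem
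$$\dot Y=u,\qquad 2K=\int_t^Tk(s-t)\big(qY^2+u^2\big)ds,\qquad y_0\ne0. \tag{4.2}$$
For a smooth $\kappa$, let $W_\kappa$ solve $W_\kappa'=q\,\kappa*W_\kappa$ with $W_\kappa(0)=1$. When $k$ is replaced by $\kappa$ with $\kappa(0)=1$, the equilibrium condition is
$$\dot Y(t)=-q\int_t^T\kappa(s-t)Y(s)ds,\qquad\text{that is,}\qquad Y(t)=Y(T)W_\kappa(T-t). \tag{4.3}$$
If $\kappa\ge0$, then $W_\kappa\ge1$. In particular, (4.2) has a unique equilibrium $\bar u$ for every $T$. By Theorem 3.4, the hypothesis of Theorem 4.1, 1) for (4.2) is $W_{k_j}(T)\neq0$.

**Theorem 4.2.** Consider Problem (4.2).

1) Let $j=1$. There are equilibria $u^{\delta_i}$ with $\delta_i\to0$ converging to $\bar u$ in $L^2$ if and only if $k$ is exponential on $[0,T]$.

2) Let $j\le2$ and let $k$ be completely monotone. For all $q$ and $T$, the equilibrium $u^\delta$ exists and is unique for small $\delta$. It converges in $L^2$ to the control with trajectory $y_0W_{k_j}(T-t)/W_{k_j}(T)$.

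3) Let $j\ge3$ and $k(\tau)=(1+9e^{-\tau})/10$. For every sufficiently small $q$ there is an unbounded set of horizons $T$ for which no sequence of equilibria $u^{\delta_i}$ with $\delta_i\to0$ is bounded in $L^2$.

*Proof.* 1) If $k$ is exponential on $[0,T]$, then $k_1=k$ there and Theorem 4.1 applies. Conversely, a limit $\bar u$ is a step equilibrium, so (4.3) gives $W_{k_1}=W_k$ on $[0,T]$. Hence $(k_1-k)*W_k=0$ there. Since $W_k(0)=1$, this forces $k_1=k$ on $[0,T]$, and Theorem 3.5, 1) applies.

2) By Theorem 3.5, 3), $k_j\ge0$. Hence $W_{k_j}(T)\ge1$, and Theorem 4.1 applies.

3) Let $D(\lambda)=\lambda^{-j}+9(\lambda+1)^{-j}$ and $W=W_{k_j}$. Taking Laplace transforms gives the rational functions
$$\hat k_j=-\frac{D'}{jD},\qquad\hat W(\lambda)=\frac1{\lambda-q\hat k_j(\lambda)}.$$
For real $\lambda>0$ we have $0<\hat k_j(\lambda)\le1/\lambda$. So $\hat W$ has no real pole larger than $\sqrt q$.

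Put $\omega=9^{-1/j}e^{i\pi/j}$ and $\lambda_0=\omega/(1-\omega)$. Then $D(\lambda_0)=0$, so $\hat k_j$ has a pole at $\lambda_0$. Since $\log\cos$ is concave and vanishes at $0$, $\cos^j(\pi/j)$ increases with $j$. Thus $\cos^j(\pi/j)\ge1/8>1/9$, and
$$\operatorname{Re}\lambda_0=\frac{|\omega|\,(\cos(\pi/j)-|\omega|)}{|1-\omega|^2}>0.$$
The nonconstant function $\lambda/\hat k_j(\lambda)$ is holomorphic near $\lambda_0$ and vanishes there. By the open mapping theorem, it takes every small value $q>0$ near $\lambda_0$. So for small $q$, $\hat W$ has a pole with real part larger than $\sqrt q$.

The abscissa of convergence of $\hat W$ therefore exceeds $\sqrt q$ and is not a singular point. By Landau's theorem [19, Chapter II], the abscissa of convergence is a singular point whenever the function eventually has one sign. Hence $W$ has arbitrarily large zeros.

If $W(T)=0$, then (4.3) contradicts $y_0\ne0$, so there is no step equilibrium of order $j$. Theorem 4.1, 2) completes the proof.

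We turn to closed-loop equilibria for the general Problem (TILQ), with $j=1$. We need the monotonicity assumption

[M] $L_t(t,s)$, $M_t(t,s)$, $\dot N(t)$ and $r_t(t,s)$ are positive semi-definite for $t\le s$.

For a continuous symmetric matrix function $P$, put $\Theta=M_0^{-1}B^\top P$. Let $\Psi$ be the transition matrix of $A-B\Theta$, and set
$$\mathcal R[P](t)=\Psi^\top(T,t)\dot N(t)\Psi(T,t)+\int_t^T\Psi^\top(s,t)\big[L_t(t,s)+\Theta^\top(s)M_t(t,s)\Theta(s)\big]\Psi(s,t)ds.$$
Under [M], it is known [4–6] that
$$\dot P+PA+A^\top P+L_0-\Theta^\top M_0\Theta=\mathcal R[P],\qquad P(T)=N(T), \tag{4.4}$$
has a unique positive semi-definite solution. The feedback $u=-\Theta Y$ is the linear closed-loop equilibrium. Along it, $\langle P(t)x,x\rangle$ is twice the cost of the agent at $(t,x)$. The same statements apply to (TILQ)$_{\delta,1}$, whose weights are also monotone.

**Theorem 4.3.** Let [M] hold. Let $u_c$ and $u_c^\delta$ be the paths of $u$ under the linear closed-loop equilibria of (TILQ) and (TILQ)$_{\delta,1}$, started from $y_0$ and $(y_0,u_0)$ respectively. Then
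$$\|u_c^\delta-u_c\|_2\le C\sqrt\delta.$$

*Proof.* Write the solution of (4.4) for the extended problem, and its nonlocal term, as
$$\mathbb P=\begin{pmatrix}P_1&\delta P_2^\top\\\delta P_2&\delta P_3\end{pmatrix},\qquad\mathbb R=\begin{pmatrix}R_1&R_2^\top\\R_2&R_3\end{pmatrix}\ge0.$$
The feedback is $\delta w=-P_2Y-P_3u$. The blocks satisfy
$$\begin{aligned}\dot P_1+P_1A+A^\top P_1+L_0-P_2^\top P_2&=R_1,\\ \delta\dot P_2+\delta P_2A+B^\top P_1-P_3P_2&=R_2,\\ \delta\dot P_3+\delta(P_2B+B^\top P_2^\top)+M_0-P_3^2&=R_3,\end{aligned} \tag{4.5}$$
with $P_1(T)=N(T)$, $P_2(T)=0$ and $P_3(T)=0$.

*Step 1: a priori bounds.* Since $\mathbb R\ge0$, completing the square shows that along any trajectory $Z=(Y,u)$ of the extended system,
$$\frac d{ds}\langle\mathbb PZ,Z\rangle\ge-\langle L_0Y,Y\rangle-\langle M_0u,u\rangle-\delta^2|w|^2.$$
Start at time $t$ from $z=(y,v)$, and choose $u(s)=e^{-(s-t)/\delta}v$. Integration gives
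$$\langle\mathbb P(t)z,z\rangle\le C(|y|^2+\delta|v|^2).$$
On the other hand, along the equilibrium trajectory from $(t,z)$, the cost representation gives
$$\langle\mathbb P(t)z,z\rangle\ge c\int_t^T(|u|^2+\delta^2|w|^2)ds\ge c\,\delta\tanh\Big(\frac{T-t}\delta\Big)|v|^2.$$
The last expression is $c$ times the minimum of the integral subject to $u(t)=v$.

These inequalities and the state equation bound $\sup|Y|^2$ and $\langle\mathbb R(t)z,z\rangle$ by $C(|y|^2+\delta|v|^2)$. Since $\mathbb P$ and $\mathbb R$ are positive semi-definite, we conclude that
$$|P_1|+|P_3|+|R_1|\le C,\qquad|R_2|\le C\sqrt\delta,\qquad|R_3|\le C\delta,\qquad P_3(t)\ge c\tanh\Big(\frac{T-t}\delta\Big)I.$$

*Step 2: the fast variables.* For $a\le b\le T$ we have $\int_a^b\tanh((T-t)/\delta)dt\ge b-a-\delta$. Suppose that
$$\delta\dot X=P_3X+XD+E,$$
where the symmetric part of $D$ is at least $-C\delta I$. Differentiating the Frobenius norm of $X$ and integrating backward gives
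$$|X(t)|\le Ce^{-c(T-t)/\delta}|X(T)|+\frac C\delta\int_t^Te^{-c(s-t)/\delta}|E(s)|ds.$$
By Young's inequality,
$$\|X\|_\infty\le C(|X(T)|+\|E\|_\infty),\qquad\|X\|_2\le C(\sqrt\delta|X(T)|+\|E\|_2). \tag{4.6}$$
The same bounds hold on $[t,T]$ for the forward equation $\delta\dot X=-P_3X+E$, with $X(t)$ in place of $X(T)$.

Applying (4.6) to the second line of (4.5) gives $|P_2|\le C$. The first line then gives $|\dot P_1|\le C$. So $\Theta_1=M_0^{-1}B^\top P_1$ is Lipschitz uniformly in $\delta$.

For $X=P_3-M_0^{1/2}$, the third line of (4.5) reads
$$\delta\dot X=P_3X+XM_0^{1/2}+O(\delta).$$
For $X=P_2-M_0^{1/2}\Theta_1$, the second line reads
$$\delta\dot X=P_3X+(P_3-M_0^{1/2})M_0^{1/2}\Theta_1+O(\sqrt\delta).$$
Applying (4.6) to these two equations in turn, we obtain
$$\|P_3-M_0^{1/2}\|_2+\|P_2-M_0^{1/2}\Theta_1\|_2\le C\sqrt\delta. \tag{4.7}$$

*Step 3: the slow variables.* Consider the equilibrium trajectory from $(t,y,v)$ with $|y|,|v|\le1$. By Step 1, $Y$ is bounded. The equation $\delta\dot u=-P_3u-P_2Y$ and (4.6) then bound $u$, and hence $\dot Y$. For $X=u+\Theta_1Y$ we have
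$$\delta w=-P_3X+(P_3\Theta_1-P_2)Y,\qquad\delta\dot X=\delta w+O(\delta).$$
By (4.6) and (4.7), $X$ and $\delta w$ are $O(\sqrt\delta)$ in $L^2(t,T)$. Let $\Psi_1$ be the transition matrix of $A-B\Theta_1$. Since $\dot Y=(A-B\Theta_1)Y+BX$, we get
$$Y(s)=\Psi_1(s,t)y+O(\sqrt\delta)\quad\text{uniformly}. \tag{4.8}$$
Taking $v=0$ in these estimates gives $R_1=\mathcal R[P_1]+O(\sqrt\delta)$ uniformly. Together with (4.7), this shows that $P_1$ satisfies (4.4) up to an error of size $O(\sqrt\delta)$ in $L^1$.

As $P_1$ and $P$ are uniformly bounded,
$$|\mathcal R[P_1](s)-\mathcal R[P](s)|\le C\sup_{[s,T]}|P_1-P|.$$
Gronwall's inequality yields $\|P_1-P\|_\infty\le C\sqrt\delta$. The assertion now follows from (4.8), the identity $u=-\Theta_1Y+X$, and linearity in the initial state. This completes the proof.

The two kinds of equilibrium can now be compared in a single problem.

**Corollary 4.4.** In Problem (4.2), let $j=1$ and $r(t,s)=k(s-t)$, where $k$ is log-convex and not exponential on $[0,T]$. As $\delta\to0$, the linear closed-loop equilibrium paths converge in $L^2$ to that of (4.2). The open-loop equilibria exist, are unique for small $\delta$, and converge in $L^2$ to a control different from $\bar u$. Its trajectory $Y^*$ and the trajectory $\bar Y$ of $\bar u$ satisfy
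$$0<\frac{Y^*(T)}{y_0}=\frac1{W_{k_1}(T)}<\frac1{W_k(T)}=\frac{\bar Y(T)}{y_0}.$$

*Proof.* Assumption [M] holds because $k$ is nonincreasing, so Theorem 4.3 applies. By Theorem 3.5, $k_1\ge k>0$ and $k_1\not\equiv k$ on $[0,T]$. The Neumann series for $W_\kappa=1+q\,(1*\kappa)*W_\kappa$ then gives $W_{k_1}(T)>W_k(T)\ge1$. The rest follows from Theorems 3.4 and 4.1 and (4.3). This completes the proof.
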